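\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\pr}{\pi_{\mathrm{ref}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Doubly Robust Alignment without Uniform Coverage:\\ The Minimax Rate over Multiple Turns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Doubly robust alignment aims to learn a good policy from preference data whenever one of two models is correct, one for the preferences and one for the reference policy. We determine its minimax rate when conversations last $H$ turns and the data cover only the policy we compete with. Let $C$ bound that policy's importance ratios. For one turn the rate is $\sqrt{C/n}$. Over many turns there is a phase transition at $C=2$, beyond which the coverage constant enters the \emph{exponent}: once $H\gtrsim\log^2 n$, the rate is $(C/n)^{1/\max(2,C)}$. We give the rate for every $n$ and $H$, up to a polynomial in $H$ and logarithmic factors. One algorithm attains it without knowing $C$, even if the correct model changes from turn to turn, and it returns finite-sample confidence intervals. The lower bound holds even when the value function is one of two known candidates.
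\end{abstract}

\section{Introduction}
Reinforcement learning from human feedback (RLHF) fine-tunes a language model on comparisons between outputs of a reference policy. It relies on a model of the preferences, a model of the reference policy, or both, and either can be wrong. Xu et al.~\cite{xu} proposed doubly robust preference optimization (DRPO), which is consistent when one of the two is right. Their analysis leaves three issues open.
\begin{enumerate}[leftmargin=*]
\item \textbf{Partial coverage}. It needs bounded importance ratios for \emph{every} candidate policy, under both the true and the fitted reference policy. This excludes the situation in which reward hacking occurs. One would like to assume only that a good policy is covered.
\item \textbf{Learning the models}. It is stated in terms of the errors of already fitted models. In practice we have model classes, and must learn from the same partially covering data.
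\item \textbf{Multiple turns}. It treats a single response. Assistants and agents interact with users and tools for many turns before a preference is recorded.
\end{enumerate}
We address the three together. The natural guess is a rate of $\sqrt{C/n}$, which importance sampling attains at every horizon when the reference policy is known. This guess is right for one turn and wrong in general; see Table~\ref{tab}. Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item For preference evaluation, we construct confidence intervals that are valid without any coverage, provided that at each turn one of the two models is correct (Theorem~\ref{thm:valid}). Their length adapts to the true coverage of each policy, however wrong the reference model is (Theorem~\ref{thm:length}).
\item For preference optimization, maximizing the lower endpoint competes with every covered policy (Corollary~\ref{cor:opt}). With one turn, this gives pessimistic policy learning with unknown propensities and no uniform overlap, an extension left open by Jin et al.~\cite{jin}.
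\item We prove matching lower bounds for both tasks (Theorem~\ref{thm:lower}). The two routes to robustness are thus very unequal. In long conversations with $C=10$, a correct reference model gives the rate $n^{-1/2}$, and a correct value model gives only $n^{-1/10}$.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Error rates, omitting polynomial factors in $H$ and logarithms of $n$ and of the class sizes. The last three rows are minimax for evaluation when $C\ge2$, and for optimization when $C\ge3$.}\label{tab}
\begin{tabular}{lll}
\toprule
What is correctly specified & Regime & Rate\\
\midrule
Reference model at every turn & all $C$, $H$ & $\sqrt{C/n}$\\
\midrule
Either model at each turn & $H=1$ or $C\le2$ & $\sqrt{C/n}$\\[2pt]
 & $C>2$, $n\ge C(C-1)^{H-1}$ & $\sqrt{C/n}\,\big[C^2/(4C-4)\big]^{(H-1)/2}$\\[2pt]
 & $C>2$, $H\ge3+\log^2n$ & $(C/n)^{1/C}$\\
\bottomrule
\end{tabular}
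\end{table}

\section{Related Works}
\textbf{Pessimism}. Guarantees under single-policy coverage are known when the reward or policy model is correct \cite{zhu,zhan,huang}, and when the logging policy is known \cite{jin,gab}. They require the user to know which assumption to trust. The value interval of Jiang and Huang~\cite{jh} is valid when either a value class or a weight class is correct, but its tightness relies on both.

\smallskip\noindent\textbf{Doubly robust methods}. Multi-stage doubly robust estimators are standard in causal inference and off-policy evaluation \cite{bang,jl,ku}. Allowing the correct model to vary with the stage is called sequential double robustness \cite{luedtke,rot}. That theory is mostly asymptotic, with a fixed horizon and bounded fitted weights. Gu et al.~\cite{gu} give sharp finite-sample rates for misspecified classes in single-stage problems.

\smallskip\noindent\textbf{Limits of value realizability}. Foster et al.~\cite{foster} showed that a correct value class and coverage do not suffice when the data are isolated transitions. The closest result to our lower bound is that of Jia et al.~\cite{jia}, who proved that evaluation from trajectories can require exponentially many samples in $H$. Both assume coverage of state--action marginals, under which the importance ratio of a trajectory can be exponentially large. We bound the trajectory ratio itself by a constant, and identify the resulting rate.

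\smallskip\noindent\textbf{Ideas we borrow}. Choosing weights to balance an outcome model is the idea of covariate balancing \cite{imai} and universal adaptability \cite{kim}. We enforce balance by defensive forecasting \cite{vovk}. Our moment bound for the weights parallels the sharp reverse H\"older inequality for $A_1$ weights, whose critical exponent is also $C/(C-1)$ \cite{bsw}. Hiding latent types in a large state space goes back to Robins and Ritov~\cite{rr} and is used in \cite{foster,jia}.

\section{RLHF Preliminaries: Data, Models and Baselines}
\textbf{Data generating process}. A conversation $\omega=(O_1,Y_1,\dots,O_H,Y_H)$ alternates messages $O_h$ from an unknown environment with responses $Y_h$ from a finite set $\mathcal Y$. Prompts and messages take countably many values. We observe $n\ge3$ i.i.d.\ tuples $(X,\omega,\omega',Z)$. Given the prompt $X$, the two conversations are generated independently under an unknown reference policy $\pr$. The label $Z\in\{0,1\}$ indicates that $\omega$ is preferred, and has conditional mean $g^*(X,\omega,\omega')$. We do not assume the Bradley--Terry model.

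The \emph{total preference} $p^*(\pi)$ is the mean of $Z$ when $\omega$ is generated under $\pi$ and $\omega'$ under $\pr$ \cite{azar,xu}. Let $S_h=(X,\omega',O_1,Y_1,\dots,O_h)$. Policies $\pi(y|S_h)$ do not depend on $\omega'$. Define
\[
Q_h^\pi(s,y)=\E_\pi[Z\mid S_h=s,Y_h=y],\qquad V_h^\pi(s)=\sum_y\pi(y|s)Q^\pi_h(s,y).
\]
When $H=1$ and $O_1$ is empty, this is the setting of \cite{xu}, and $Q_1^\pi=g^*$.

\smallskip\noindent\textbf{Models}. We are given finite classes $\Pi$ of target policies, $\F$ of $[0,1]$-valued value models, and $\M$ of reference models. Their approximation errors at turn $h$ are
\[
\varepsilon^\pi_{Q,h}=\min_{f\in\F}\|f-Q_h^\pi\|_\infty,\qquad
\varepsilon_{\mathrm{ref},h}^2=\min_{m\in\M}\E\sum_y\Big(\sqrt{m(y|S_h)}-\sqrt{\pr(y|S_h)}\Big)^2 .
\]
The supremum norm is over the pairs $(s,y)$ that can occur at turn $h$ under some policy.

\smallskip\noindent\textbf{Baselines}. Importance sampling averages $Z\prod_h\pi(Y_h|S_h)/\pr(Y_h|S_h)$. Its variance is at most $C/n$ if the product is at most $C$. DRPO substitutes a fitted reference policy and adds a correction from the preference model. If the reference model is wrong, the fitted ratios can be huge for a covered policy and small for an uncovered one. They therefore cannot tell us where to be pessimistic.

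\section{Calibrated Preference Evaluation and Optimization}
We replace the fitted reference policy by a sequence of forecasts, chosen so that the observed responses pass a short list of tests. Fix a failure probability $\delta\in(0,1)$ and a misspecification tolerance $\zeta\ge0$. Put $J=\lceil\log_2n\rceil$ and
\[
\eta=\zeta^2+\frac{\log(nH|\Pi||\F||\M|/\delta)}{n}.
\]
We assume $\eta\le1$, since our bounds are trivial otherwise. For each $\pi\in\Pi$ we make one pass through the data, called a \emph{run}, for each $\alpha\in\{0,1/J,\dots,1\}$ and $L\in\{1,2,4,\dots,2^J\}$. The run uses the clipping levels
\begin{equation}\label{eq:tau}
\tau_h=\big(L^{h/H}/\eta\big)^{1/(1+\alpha)},\qquad 1\le\tau_1\le\dots\le\tau_H .
\end{equation}

\noindent\textbf{Weights}. The tuples are processed in order. Each starts with $W_0=1$. At turn $h$, before looking at $Y_h$, we choose a distribution $\nu_h$ on $\mathcal Y$. For a candidate $\nu$, define functions of $y$ by
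\begin{equation}\label{eq:uv}
x=\frac{\tau_h\nu(y)}{W_{h-1}\pi(y|S_h)},\qquad u=\min(1,1/x),\qquad
v=\begin{cases}1/x,&x\ge1,\\2-x,&x<1,\end{cases}
\end{equation}
with $u=v=0$ when $W_{h-1}\pi(y|S_h)=0$. Taking $\nu=\nu_h$, the new weight and the mass lost to clipping are
\[
W_h=\tau_hu(Y_h),\qquad \ell_h=\sum_y\big(W_{h-1}\pi(y|S_h)-\tau_h\nu_h(y)\big)_+ .
\]

\noindent\textbf{Tests}. The tests at turn $h$ are the following functions from $\mathcal Y$ to $[-1,1]$:
\begin{equation}\label{eq:tests}
u\,f(S_h,\cdot)\ \ (f\in\F),\qquad
\frac{m(\cdot|S_h)-\nu}{m(\cdot|S_h)+\nu}\ \ (m\in\M),\qquad
u^2,\qquad u^{1+\alpha},\qquad \frac{v^{1+\alpha}}4 .
\end{equation}
The second is defined to be $-1$ where $m$ vanishes, so every test is continuous in $\nu$. The first family balances the value models. The second keeps the forecast near a correct reference model if there is one. The last three tests let the weights inherit the true coverage.

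\smallskip\noindent\textbf{Forecasts}. Write $\ip{\nu}{k}=\sum_y\nu(y)k(y)$. For each turn $h$, test $k$ and $\lambda\in\{\pm2^{-j}:2\le j\le J+2\}$, keep a number $K_{k,\lambda}$, initially $1$. With $F_\nu=\sum_{k,\lambda}\lambda K_{k,\lambda}k$, choose $\nu_h$, by any fixed rule, so that
\begin{equation}\label{eq:fix}
F_{\nu_h}(y)\le\ip{\nu_h}{F_{\nu_h}}\quad\text{for all }y\in\mathcal Y .
\end{equation}
After seeing $Y_h$, multiply $K_{k,\lambda}$ by $1+\lambda\big(k(Y_h)-\ip{\nu_h}{k}\big)$, and carry it to turn $h$ of the next tuple.

\begin{lemma}\label{lem:fix}
A solution of \eqref{eq:fix} always exists, and $\sum_{k,\lambda}K_{k,\lambda}$ never increases.
\end{lemma}

\noindent\textbf{Preference evaluation}. Let $\E_n$ denote the average over tuples, and let $B_h=W_h^2/\tau_h+\ell_h$. A run returns the interval
\begin{equation}\label{eq:ci}
\E_n[W_HZ]\ \pm\ \kappa\sum_{h=1}^H\big(\E_nB_h+\tau_h\eta\big),
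\end{equation}
where $\kappa$ is a sufficiently large universal constant. Let $I(\pi)$ be the shortest of these intervals, with its endpoints clipped to $[0,1]$.

\smallskip\noindent\textbf{Preference optimization}. We output a policy $\widehat\pi\in\Pi$ that maximizes the lower endpoint of $I(\pi)$.

\section{Theoretical Analysis}
Theorem~\ref{thm:valid} shows that the intervals are valid, and uses only an assumption on the models. Theorem~\ref{thm:length} bounds their length, and its main part uses only coverage. Together they bound the performance gap (Corollary~\ref{cor:opt}). Theorems~\ref{thm:lower} and~\ref{thm:suffix} give the converse results. Throughout, $\lesssim$ and $\asymp$ hide universal constants.

\begin{assumption}[Turnwise specification]\label{as:spec}
$\varepsilon^\pi_{Q,h}\,\varepsilon_{\mathrm{ref},h}\le\zeta$ for every $h\le H$ and $\pi\in\Pi$.
\end{assumption}
This holds with $\zeta=0$ if one of the two classes is correct at each turn. We need not know which.

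The \emph{coverage} of a policy is
\begin{equation}\label{eq:cov}
C(\pi)=\max_{h\le H}\ \sup\ \prod_{j=h}^H\frac{\pi(y_j|s_j)}{\pr(y_j|s_j)},
\end{equation}
where the supremum is over histories of positive probability under $\pi$. If $H=1$ or $\pi$ is deterministic, it is simply the largest importance ratio of a whole conversation. For $C>1$, let $\theta(w)=(C-w)/(C-1)$ and define the rate
\begin{equation}\label{eq:rate}
r(\eta,C,H)=\max_{1\le w<C}\ \min\Big\{\theta(w)^{H-1},\ \sqrt{C\eta\,[w\theta(w)]^{H-1}}\Big\}.
\end{equation}

\begin{lemma}[Three regimes]\label{lem:rate}
Suppose $C\eta\le1$, and write $r=r(\eta,C,H)$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $H=1$ or $C\le2$, then $r=\sqrt{C\eta}$.
\item If $C>2$, then $r\le\sqrt{C\eta}\,[C^2/(4C-4)]^{(H-1)/2}$, with equality when $C(C-1)^{H-1}\eta\le1$.
\item If $C>2$, then $r\le(C\eta)^{1/C}$. If also $H\ge3+\log^2(C\eta)$, then $r\ge e^{-1}(C\eta)^{1/C}$.
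\end{enumerate}
\end{lemma}

\noindent\textbf{Accuracy of $I(\pi)$}. The next three statements hold on one event of probability at least $1-\delta$, for all $\pi\in\Pi$ simultaneously.

\begin{theorem}[Doubly robust evaluation]\label{thm:valid}
Under Assumption~\ref{as:spec}, $p^*(\pi)\in I(\pi)$.
\end{theorem}

\begin{theorem}[Length]\label{thm:length}
Let $C>1$ be any upper bound on $C(\pi)$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Whatever the classes $\F$ and $\M$ are, $|I(\pi)|\lesssim H^5\,r(\eta,C,H)$.
\item If $\varepsilon_{\mathrm{ref},h}=0$ for all $h$, then $|I(\pi)|\lesssim H^3\sqrt{C\eta}$.
\item If $H=1$, then $|I(\pi)|\lesssim\sqrt{C_2(\pi)\eta}$, where $C_2(\pi)=\E_\pi[\pi(Y_1|S_1)/\pr(Y_1|S_1)]$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Doubly robust optimization]\label{cor:opt}
Under Assumption~\ref{as:spec}, $p^*(\pi)-p^*(\widehat\pi)$ obeys each of the bounds in Theorem~\ref{thm:length}.
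\end{corollary}

Only the coverage of the comparator $\pi$ appears. For one turn, the performance gap is at most a constant times
\[
\sqrt{C_2(\pi)}\,\Big(\sqrt{\log(n|\Pi||\F||\M|/\delta)/n}+\zeta\Big).
\]
As in \cite{xu}, the two misspecification errors enter through their product. The uniform bound on all true and fitted ratios is replaced by one second moment of one true ratio.

\smallskip\noindent\textbf{Optimality}. The slow rate in Theorem~\ref{thm:length}(a) belongs to the problem, not to our algorithm.

\begin{theorem}[Lower bound]\label{thm:lower}
There is a universal $c>0$ with the following property. For all $n$, $H$ and $C\ge2$, there are a deterministic policy $\pi$ on $\mathcal Y=\{0,1\}$ and a class $\F$ with two elements such that every estimator $\widehat p$ satisfies
\[
\mathbb P\big(|\widehat p-p^*(\pi)|\ge c\,r(1/n,C,H)\big)\ge1/3
\]
on some instance with $Q^\pi\in\F$ and $C(\pi)\le C$.

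For $C\ge3$, there are likewise classes $\Pi$ and $\F$ with two elements each such that every rule $\widehat\pi\in\Pi$ satisfies
\[
\mathbb P\big(p^*(\pi^*)-p^*(\widehat\pi)\ge c\,r(1/n,C,H)\big)\ge1/3
\]
on some instance where $\F$ contains the value functions of both policies and the better policy $\pi^*$ has $C(\pi^*)\le C$.
\end{theorem}

These instances satisfy Assumption~\ref{as:spec} with $\zeta=0$, for any $\M$. Since $r(\eta,C,H)\le\sqrt{n\eta}\;r(1/n,C,H)$, the upper and lower bounds differ by a factor of order at most $H^5\sqrt{\log(nH|\Pi||\F||\M|/\delta)}$.

The construction explains the exponent. At each turn a small hidden group of users is served by $\pi$'s response with probability only $1/C$, and then leaves. Everyone else always receives $\pi$'s response, so the coverage is $C$. To the learner, however, the reference policy seems to deviate a little for everybody at every turn. The apparent weight of the remaining users grows by a factor $w$ per turn, while their share shrinks by about $\theta(w)\approx w^{-1/(C-1)}$. The apparent weights thus have a Pareto tail of index $1/(C-1)$ under $\pi$, and their mean stays bounded only for $C<2$.

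Finally, for stochastic policies the maximum over $h$ in \eqref{eq:cov} cannot be dropped.

\begin{theorem}[Whole-conversation coverage is not enough]\label{thm:suffix}
Let $H=2$. For every $n$ there are a stochastic policy $\pi$ and a class $\F$ with two elements such that every estimator satisfies $\mathbb P(|\widehat p-p^*(\pi)|\ge1/20)\ge1/3$ on some instance with $Q^\pi\in\F$ and $\prod_{h=1}^2\pi(y_h|s_h)/\pr(y_h|s_h)\le2$ on all histories possible under $\pi$.
\end{theorem}

\section{Discussion}
Double robustness and single-policy coverage are compatible. For one turn, having both costs only the complexity of the two model classes (Corollary~\ref{cor:opt}). Over many turns, robustness to the reference model changes the exponent of the rate from $1/2$ to $1/\max(2,C)$, and no algorithm avoids this (Theorems~\ref{thm:length} and~\ref{thm:lower}). Recording the probabilities of the logging policy is therefore worth more than any preference model: even a value class with two elements, one of them exactly right, cannot replace that record in the worst case.

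\appendix
\section*{Appendix}
\section{Technical Proof}
For a quantity $\xi_i$ computed at the $i$th tuple of a run, write
\[
\Eb\,\xi=\frac1n\sum_{i=1}^n\E[\xi_i\mid\text{first $i-1$ tuples}].
\]
At turn $h$ we abbreviate $\mu=\pr(\cdot|S_h)$, $\pi=\pi(\cdot|S_h)$ and $\nu=\nu_h$. Given the earlier tuples and $S_h$, the weight $W_{h-1}$, the forecast $\nu$ and all tests are fixed, and $Y_h\sim\mu$.

\subsection{Proof of Lemma~\ref{lem:fix}}
The map that sends $\nu$ to the Euclidean projection of $\nu+F_\nu$ onto the simplex is continuous. By Brouwer's theorem it has a fixed point $\nu$. There $\ip{\nu'-\nu}{F_\nu}\le0$ for every distribution $\nu'$, which gives \eqref{eq:fix}. The update changes $\sum K_{k,\lambda}$ by $F_\nu(Y_h)-\ip{\nu}{F_\nu}\le0$. \qed

\subsection{Proof of Lemma~\ref{lem:rate}}
We first derive a dual formula. Let $\Lambda_\alpha=\max_{1\le w\le C}w^\alpha\theta(w)$. It is nondecreasing in $\alpha$ and lies in $[1,C^\alpha]$. The logarithms of the two terms in \eqref{eq:rate} are continuous and concave in $w$. Their minimum equals the minimum of their convex combinations with weights $(1-t,t)$, $t\in[0,1]$. Sion's theorem \cite{sion} lets us exchange the minimum over the compact convex set of $t$ with the supremum over $w$. Substituting $t=2\alpha/(1+\alpha)$ gives
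\begin{equation}\label{eq:dual}
r(\eta,C,H)=\min_{0\le\alpha\le1}\big[(C\eta)^\alpha\Lambda_\alpha^{H-1}\big]^{1/(1+\alpha)} .
\end{equation}

(a) If $C\le2$, then $w\theta(w)\le1$ on $[1,C]$, so $w=1$ is optimal in \eqref{eq:rate}. The case $H=1$ is immediate.

(b) The maximum of $w\theta(w)$ is $C^2/(4C-4)$, attained at $w=C/2$. At that point $w/\theta(w)=C-1$, so the second term in \eqref{eq:rate} is the smaller one under the stated condition.

(c) For $\alpha=1/(C-1)$, we have $w^\alpha\le e^{\alpha(w-1)}$ and $\theta(w)\le e^{-\alpha(w-1)}$. Hence $\Lambda_\alpha=1$, and \eqref{eq:dual} gives the upper bound. For the lower bound, put $z=\log(1/(C\eta))$ and $k=H-1\ge2+z^2$, so that $z/k\le1/2$. Take $w=1+(1-1/C)z/k$, for which $\theta(w)=1-z/(Ck)$. Since $\log(1+t)\ge t-t^2$ for $|t|\le1/2$,
\[
\theta(w)^k\ge e^{-1-z/C},\qquad w^k\ge e^{-1+(1-1/C)z}.
\]
Both terms in \eqref{eq:rate} are then at least $e^{-1-z/C}$. \qed

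\subsection{Auxiliary lemma for proving Theorems~\ref{thm:valid} and~\ref{thm:length}}
\begin{lemma}\label{lem:cal}
With probability at least $1-\delta$, the following hold for every $\pi\in\Pi$, run, turn $h$ and test $k$:
\begin{gather}
|\Eb\ip{\mu-\nu}{k}|\lesssim\sqrt{\eta\,\Eb\ip{\mu+\nu}{k^2}}+\eta,\label{eq:cal}\\
\Eb\ip{\mu}{k}+\eta\asymp\Eb\ip{\nu}{k}+\eta\quad\text{if }k\ge0,\label{eq:mult}\\
\Eb\sum_y(\sqrt\mu-\sqrt\nu)^2\lesssim\varepsilon^2_{\mathrm{ref},h}+\eta,\label{eq:hell}\\
|(\E_n-\Eb)[W_HZ]|\lesssim\Eb B_H+\tau_H\eta,\qquad \E_nB_h+\tau_h\eta\asymp\Eb B_h+\tau_h\eta.\label{eq:conc}
\end{gather}
\end{lemma}

\begin{proof}
We take a union bound over a number of events that is polynomial in $nH|\Pi||\F||\M|$. Each may thus have failure probability $\delta'$ with $\log(1/\delta')\lesssim n\eta$. Write $\E_i$ for the expectation given the first $i-1$ tuples.

Let $\xi_i=k(Y_h)-\ip{\nu}{k}$ at tuple $i$, so that $|\lambda\xi_i|\le1/2$. By Lemma~\ref{lem:fix}, $\prod_i(1+\lambda\xi_i)$ is at most the number $N_0$ of pairs $(k,\lambda)$. The variable $\prod_i\{(1+\lambda\xi_i)^{-1}/\E_i[(1+\lambda\xi_i)^{-1}]\}$ has mean one. Also $(1+t)^{-1}\le1-t+2t^2$ for $|t|\le1/2$. By Markov's inequality, with probability at least $1-\delta'$,
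\[
n\big(\lambda\Eb\xi-2\lambda^2\Eb\xi^2\big)\le-\sum_i\log\E_i[(1+\lambda\xi_i)^{-1}]\le\log(N_0/\delta')\lesssim n\eta .
\]
Here $\Eb\xi=\Eb\ip{\mu-\nu}{k}$ and $\Eb\xi^2\le2T$, where $T=\Eb\ip{\mu+\nu}{k^2}\le2$. Since $\eta\ge1/n$, the grid contains values $\pm\lambda$ with $\lambda$ within a factor two of $\min(1/4,\sqrt{\eta/T})$. This proves \eqref{eq:cal}. If $k\ge0$, then $k^2\le k$, and \eqref{eq:mult} follows by the AM--GM inequality.

For \eqref{eq:hell}, let $m$ attain $\varepsilon=\varepsilon_{\mathrm{ref},h}$, let $k$ be its test, and put $\Delta=\Eb\ip{m-\nu}{k}=\Eb\ip{m+\nu}{k^2}$. From $\mu\le2m+2(\sqrt\mu-\sqrt m)^2$ we get $\Eb\ip{m+\mu+\nu}{k^2}\le3\Delta+2\varepsilon^2$. The Cauchy--Schwarz inequality and \eqref{eq:cal} give
\[
\Delta=\Eb\ip{m-\mu}{k}+\Eb\ip{\mu-\nu}{k}\lesssim(\varepsilon+\sqrt\eta)\sqrt{\Delta+\varepsilon^2}+\eta ,
\]
so $\Delta\lesssim\varepsilon^2+\eta$. Now use $(\sqrt m-\sqrt\nu)^2\le(m+\nu)k^2$ and the triangle inequality.

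Finally, an adapted sequence $\xi_i\in[0,1]$ satisfies $\E_i\exp\{\pm(\xi_i-\E_i\xi_i)\}\le\exp(\E_i\xi_i^2)$. Hence $|(\E_n-\Eb)\xi|\le\Eb\xi^2+n^{-1}\log(2/\delta')$ with probability at least $1-\delta'$. Applying this to $W_HZ/\tau_H$ and to $B_h/(4\tau_h)\in[0,1/2]$ gives \eqref{eq:conc}.
\end{proof}

The proofs of Theorems~\ref{thm:valid} and~\ref{thm:length} take place on the event of Lemma~\ref{lem:cal}.

\subsection{Proof of Theorem~\ref{thm:valid}}
Fix a run. We have $\Eb[W_0V_1^\pi]=p^*(\pi)$, $\Eb[W_hQ_h^\pi]=\Eb[W_hV_{h+1}^\pi]$ for $h<H$, and $\Eb[W_HQ^\pi_H]=\Eb[W_HZ]$. Telescoping gives
\begin{equation}\label{eq:tele}
\Eb[W_HZ]-p^*(\pi)=\sum_{h=1}^H\Big\{\tau_h\Eb\ip{\mu-\nu}{uQ_h^\pi}-\Eb\ip{W_{h-1}\pi-\tau_h\nu u}{Q_h^\pi}\Big\}.
\end{equation}
Since $\tau_h\nu u=\min(\tau_h\nu,W_{h-1}\pi)$, the second term in braces lies in $[0,\Eb\ell_h]$. For the first, let $f$ attain $\varepsilon_{Q,h}^\pi$ and put $T=\Eb\ip{\mu+\nu}{u^2}$. By \eqref{eq:cal},
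\[
|\Eb\ip{\mu-\nu}{uf}|\lesssim\sqrt{\eta T}+\eta .
\]
By the Cauchy--Schwarz inequality, \eqref{eq:hell}, Assumption~\ref{as:spec} and $\zeta\le\sqrt\eta$,
\[
|\Eb\ip{\mu-\nu}{u(Q_h^\pi-f)}|\lesssim\varepsilon_{Q,h}^\pi(\varepsilon_{\mathrm{ref},h}+\sqrt\eta)\sqrt T\lesssim\sqrt{\eta T}.
\]
By \eqref{eq:mult}, $T\lesssim\Eb W_h^2/\tau_h^2+\eta$. As $\sqrt{\eta T}\le T+\eta$, the $h$th summand of \eqref{eq:tele} has absolute value $\lesssim\Eb B_h+\tau_h\eta$. By \eqref{eq:conc}, every interval \eqref{eq:ci} contains $p^*(\pi)$ once $\kappa$ is large enough. \qed

\subsection{Proof of Theorem~\ref{thm:length}}
By \eqref{eq:conc}, it suffices in each part to bound $\sum_h(\Eb B_h+\tau_h\eta)$ for one run.

\medskip\noindent\textbf{Part (a).} The forecasts may be far from $\pr$, so $W_h$ cannot be compared with the true ratio. We instead track a moment of $W_h$, weighted by the true coverage that remains to be used.

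\smallskip\noindent\textbf{Step 1: choice of the run.} Let $\alpha^*$ attain the minimum in \eqref{eq:dual}, and write $r=r(\eta,C,H)$. Since $\Lambda_\alpha\le C^\alpha$, we have $\Lambda_{\alpha^*}^H\eta^{\alpha^*}\le r^{1+\alpha^*}\le1$. In particular $\Lambda_{\alpha^*}^H\le n$. Round $\alpha^*$ down to a grid value $\alpha$, and $\Lambda_{\alpha^*}^H$ up to a grid value $L$. Then
\begin{equation}\label{eq:run}
\Lambda_\alpha\le L^{1/H},\qquad
\tau_H\eta=\eta(L/\eta)^{1/(1+\alpha)}\le(L/\eta)^{1/J}\,(L\eta^{\alpha^*})^{1/(1+\alpha^*)}\le8r .
\end{equation}

\noindent\textbf{Step 2: the potential.} For a history $S_h$ that is possible under $\pi$, let $1/\sigma_h$ be the supremum of $\prod_{j\ge h}\pi(y_j|s_j)/\pr(y_j|s_j)$ over its possible continuations. Put $\sigma_h=1$ on other histories, where $W_{h-1}=0$, and put $\sigma_{H+1}=1$. Every history admits a response whose ratio is at least one, so $\sigma_h\in[1/C,1]$. By definition,
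\begin{equation}\label{eq:sigma}
\mu(y)\,\sigma_{h+1}\ge\pi(y)\,\sigma_h
\end{equation}
whenever $W_{h-1}>0$ and $S_{h+1}$ can follow $(S_h,y)$. The algorithm never uses $\sigma_h$. With $b=1+1/H$, define
\[
G_h=\Eb\big[W_h^{1+\alpha}(b-\sigma_{h+1})\big],\qquad\text{so that}\qquad G_0\le2,\quad\Eb W_h^{1+\alpha}\le HG_h .
\]
Let $L_h=L^{h/H}=\tau_h^{1+\alpha}\eta$, and let $\phi=v^{1+\alpha}+(b-1)u^{1+\alpha}$. Since $u\le v$, we have $u^{1+\alpha}(b-\sigma_{h+1})\le\phi-v^{1+\alpha}\sigma_{h+1}$. By \eqref{eq:sigma},
\[
G_h\le\tau_h^{1+\alpha}\,\Eb\big[\ip{\mu}{\phi}-\sigma_h\ip{\pi}{v^{1+\alpha}}\big].
\]
We now replace $\mu$ by $\nu$. As $v\le2u$, the squares of the last two tests in \eqref{eq:tests} are at most $u^{1+\alpha}$. So \eqref{eq:cal} and \eqref{eq:mult} give, for a universal $c_1$,
\begin{equation}\label{eq:swap}
G_h\le\tau_h^{1+\alpha}\,\Eb\big[\ip{\nu}{\phi}-\sigma_h\ip{\pi}{v^{1+\alpha}}\big]+c_1\big(\sqrt{HL_hG_h}+L_h\big).
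\end{equation}

\noindent\textbf{Step 3: a pointwise inequality.} Let $U=W_{h-1}/\tau_h\le1$. We claim that
\begin{equation}\label{eq:point}
\ip{\nu}{\phi}-\sigma_h\ip{\pi}{v^{1+\alpha}}+(b-1)\ell_h/\tau_h\le b\Lambda_\alpha\,U^{1+\alpha}(b-\sigma_h).
\end{equation}
Both sides vanish if $U=0$, so suppose $U>0$. Only responses with $\pi(y)>0$ contribute. For these, $\nu=U\pi x$, and $\ell_h/\tau_h=U\ip{\pi}{(1-x)_+}$. From \eqref{eq:uv},
\[
xv\le1,\qquad xu^{1+\alpha}+(1-x)_+=u^\alpha\le v^\alpha .
\]
The left side of \eqref{eq:point} is therefore at most $\ip{\pi}{bUv^\alpha-\sigma_hv^{1+\alpha}}$.

Now apply Jensen's inequality twice. First, $v$ is a convex nonincreasing function of $x$, and $\ip{\pi}{x}\le1/U$, where $1/U\ge1$. Hence $\ip{\pi}{v}=wU$ for some $w\ge1$. Second, $bUv^\alpha-\sigma_hv^{1+\alpha}$ is concave in $v$. Hence the left side of \eqref{eq:point} is at most $U^{1+\alpha}w^\alpha(b-\sigma_hw)$. Since $\sigma_h\ge1/C$,
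\[
\frac{b-\sigma_hw}{b-\sigma_h}=1-\frac{(w-1)\sigma_h}{b-\sigma_h}\le\frac{bC-w}{bC-1}.
\]
It remains to check that $w^\alpha(bC-w)/(bC-1)\le b\Lambda_\alpha$. This is clear for $w\le b$ and for $w\ge bC$. In between, $bC-1\ge b(C-1)$ bounds the expression by $b^\alpha(w/b)^\alpha\theta(w/b)$. This proves \eqref{eq:point}.

\smallskip\noindent\textbf{Step 4: the recursion.} Let $g_h=G_h/L_h$. Combine \eqref{eq:run}, \eqref{eq:swap} and \eqref{eq:point}, and use $c_1\sqrt{Hg_h}\le g_h/(2H)+c_1^2H^2/2$. For a universal $c_2$,
\[
\Big(1-\frac1{2H}\Big)g_h+\frac{\Eb\ell_h}{H\tau_h\eta}\le\Big(1+\frac1H\Big)g_{h-1}+c_2H^2 .
\]
Iterating from $g_0\le2$ gives $g_h\lesssim H^3$ for all $h\le H$, and then $\Eb\ell_h\lesssim H^4\tau_h\eta$. Also
\[
\Eb W_h^2/\tau_h\le\tau_h^{-\alpha}\,\Eb W_h^{1+\alpha}\le Hg_h\tau_h\eta\lesssim H^4\tau_h\eta .
\]
Summing over $h$ and using $\tau_h\eta\le\tau_H\eta\le8r$ proves (a).

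\medskip\noindent\textbf{Part (b).} We may assume $C\eta\le1/64$. The runs with $L=1$ have a constant clipping level $\tau$, and these levels span $[\eta^{-1/2},\eta^{-1}]$ with consecutive ratios at most two. Choose one with $8\sqrt{C/\eta}\le\tau\le16\sqrt{C/\eta}$. Then $\tau\ge8C$.

Let $\rho_h=\prod_{j\le h}\pi(Y_j|S_j)/\pr(Y_j|S_j)$. A history can always be continued with ratios at least one, so $\rho_h\le C$ and $\E\rho_h^2\le C$. Let $T_j=\sqrt{\nu_j(Y_j)/\pr(Y_j|S_j)}$, and let $A_h$ be the event $\sum_{j\le h}|1-T_j|\le1/4$. By \eqref{eq:hell}, $\Eb(1-T_j)^2\lesssim\eta$, and so $\Eb\,\mathbb I(A_h^c)\lesssim H^2\eta$.

On $A_h$ we have $\prod_{j\le h}T_j^2\ge1/2$, hence $W_h\le2\rho_h$. Thus $\Eb W_h^2\lesssim C+\tau^2H^2\eta$. On $A_{h-1}$ we have $W_{h-1}\pi\le2C\mu\le\tau\mu/4$, hence
\[
\ell_h\le\tau\sum_y(\mu/4-\nu)_+\le\tau\sum_y(\sqrt\mu-\sqrt\nu)^2 .
\]
Since $\ell_h\le\tau$ always, $\Eb\ell_h\lesssim\tau H^2\eta$. The total is $\lesssim H(C/\tau+\tau H^2\eta)\lesssim H^3\sqrt{C\eta}$.

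\medskip\noindent\textbf{Part (c).} Write $C_2=C_2(\pi)\ge1$, and assume $C_2\eta\le1$. Take $\alpha=1$ and $L\in[C_2,2C_2]$, so that $\tau=\sqrt{L/\eta}$. Let $T=\tau\Eb\ip{\pi}{u}=\tau^2\Eb\ip{\nu}{u^2}+\tau\Eb\ell_1$. By \eqref{eq:mult}, $\Eb W_1^2\lesssim T+L$. By the Cauchy--Schwarz inequality, $T^2\le C_2\,\Eb W_1^2$. Hence $T\lesssim C_2$, and $\Eb B_1+\tau\eta\lesssim C_2/\tau+\tau\eta\lesssim\sqrt{C_2\eta}$. \qed

\subsection{Proof of Corollary~\ref{cor:opt}}
By Theorem~\ref{thm:valid}, $p^*(\widehat\pi)\ge\min I(\widehat\pi)\ge\min I(\pi)\ge p^*(\pi)-|I(\pi)|$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
There is a single prompt. Each conversation has a score $R(\omega)\in[0,1]$, and
\begin{equation}\label{eq:g}
g^*(\omega,\omega')=\tfrac12+\tfrac12\{R(\omega)-R(\omega')\},\qquad\text{so that}\qquad p^*(\pi)=\tfrac12+\tfrac12(\E_\pi R-\E_{\pr}R).
\end{equation}
The label $Z$ can be simulated from independent Bernoulli variables with means $R(\omega)$ and $R(\omega')$. We may therefore give the learner $2n$ independent conversations, each with such a variable.

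\smallskip\noindent\textbf{Step 1: parameters.} Let $w$ attain the maximum in \eqref{eq:rate} for $\eta=1/n$, and write $\theta=\theta(w)$. For evaluation take $w_h=w$ for all $h<H$. For optimization with $H\ge2$, change only the first value, to $w_1=\max\{w,C/(C-1)\}$. Put $\theta_h=\theta(w_h)$. For $C\ge3$ we have $\theta(C/(C-1))\ge3/4$, so in both cases $\frac34\theta^{H-1}\le\prod_{h<H}\theta_h\le\theta^{H-1}$. Define
\[
D_H=\frac1{16}\min\Big\{1,\sqrt{\frac Cn\Big(\frac w\theta\Big)^{H-1}}\Big\},\qquad
\frac1{D_h}+2=\frac1{\theta_h}\Big(\frac1{D_{h+1}}+2\Big).
\]
It follows that
\begin{equation}\label{eq:D}
D_1\gtrsim\theta^{H-1}D_H\gtrsim r(1/n,C,H),\qquad
t_h:=\frac{D_h}{D_{h+1}}=\theta_h-2(1-\theta_h)D_h\in(0,\theta_h].
\end{equation}

\noindent\textbf{Step 2: the instances.} Fix a sign $\gamma\in\{-1,1\}$ and a large integer $N$. The policy $\pi$ always responds $1$. A conversation is either \emph{active} or \emph{stopped}, and it starts active. Once it stops, the messages display its score and $\pr$ responds $1$. While it is active, each message is a fresh uniform token from $\{1,\dots,N\}$, and the response $0$ stops it with score $1/2$. If it is active at turn $H$, then $\pr$ responds $1$ with probability $1/C$, and that response yields the undisplayed score $1/2+\gamma D_H$.

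For each $h<H$, assign to each token, independently, one of two hidden types. Every assignment defines an instance.
\begin{itemize}[leftmargin=*]
\item Type A has probability $C(1-\theta_h)/w_h$. The reference responds $1$ with probability $1/C$. After that response the conversation stops, with a displayed score drawn from $\mathrm{Ber}(1/2+\gamma D_h)$.
\item Type B has probability $\theta_h/w_h$. The reference always responds $1$. After that response the conversation stays active with probability $t_h/\theta_h$. Otherwise it stops with score $(1-\gamma)/2$.
\end{itemize}
The two probabilities sum to one because $w_h=C-(C-1)\theta_h$. Along a history under $\pi$, at most one ratio differs from one, and it equals $C$. Hence $C(\pi)\le C$.

By backward induction, the expected score under $\pi$ from any active state at turn $h$ is $1/2+\gamma D_h$. For type A this holds by definition. For type B, the second identity in \eqref{eq:D} shows that the expected score minus $1/2$ is
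\[
\frac{\gamma}{\theta_h}\Big\{t_hD_{h+1}-\frac{\theta_h-t_h}2\Big\}=\frac{\gamma}{\theta_h}\{D_h-(1-\theta_h)D_h\}=\gamma D_h .
\]
Thus $Q^\pi$ depends on $\gamma$ but not on the types. Let $\F$ consist of these two functions.

\smallskip\noindent\textbf{Step 3: the signs are hard to distinguish.} Average over the type of a fresh token at a turn $h<H$. The response $1$ has probability $1/w_h$. Given this response, the conversation stays active with probability $t_h$, and stops with each of the scores $0$ and $1$ with probability $(1-\theta_h)(1/2+D_h)$. None of these numbers depends on $\gamma$. Call the instance that uses them for every token the \emph{averaged instance}.

With probability $1-O(Hn^2/N)$, no token is seen twice at the same turn. So as $N\to\infty$, the law of the data, averaged over type assignments, approaches in total variation its law in the averaged instance with the same sign.

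The two averaged instances differ only on conversations that are active and respond $1$ at turn $H$. These have probability
\[
q=\frac1C\prod_{h<H}\frac{t_h}{w_h}\le\frac1C\Big(\frac\theta w\Big)^{H-1}.
\]
The Kullback--Leibler divergence between $\mathrm{Ber}(1/2+D_H)$ and $\mathrm{Ber}(1/2-D_H)$ is at most $16D_H^2$. For the whole sample it is at most $32nqD_H^2\le1/8$. By Pinsker's inequality the total variation distance is at most $1/4$. Hence any guess of $\gamma$ is wrong with probability at least $3/8-o(1)$ for one of the signs. This holds whether we use the random or the averaged instance for each sign.

\smallskip\noindent\textbf{Step 4: evaluation.} Use the random instances for both signs. By the law of large numbers for the type frequencies, $\E_{\pr}R\to1/2+\gamma qD_H$ in probability as $N\to\infty$. Moreover $qD_H\le D_1/C\le D_1/2$. By \eqref{eq:g}, $\gamma\{p^*(\pi)-1/2\}\ge D_1/5$ with probability $1-o(1)$. An estimate with error below $D_1/5$ then reveals $\gamma$. For large $N$, Step 3 yields a sign and an assignment on which the error is at least $D_1/5$ with probability at least $1/3$. Now apply \eqref{eq:D}.

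\smallskip\noindent\textbf{Step 5: optimization.} Let $\Pi=\{\pi,\pi_0\}$, where $\pi_0$ responds $0$ at the first turn and $1$ afterwards. Then $Q^{\pi_0}=Q^\pi$ and $p^*(\pi)-p^*(\pi_0)=\gamma D_1/2$. For $\gamma=1$ use the random instances, in which $\pi$ is better and $C(\pi)\le C$. For $\gamma=-1$ use the averaged instance. Its value function is still the element of $\F$ with that sign, because $D_h=t_hD_{h+1}$. There $\pi_0$ is better, and the first response is $0$ with probability at least $1/C$, so $C(\pi_0)\le C$. Selecting the better policy reveals $\gamma$, and Step 3 and \eqref{eq:D} finish the proof. \qed

\subsection{Proof of Theorem~\ref{thm:suffix}}
We again use \eqref{eq:g} and a sign $\gamma$. Let $\beta=1/(100n)$, let $\mathcal Y=\{1,\dots,N\}$ with $\beta N$ an integer, and let $A$ be a uniformly random subset of size $\beta N$. At the first turn $\pi$ is uniform on $\mathcal Y$, and $\pr$ is an equal mixture of the uniform laws on $A$ and on its complement. At the second turn $\pi$ responds $1$, and so does $\pr$ if the conversation has stopped.

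A first response outside $A$ stops the conversation, with a displayed score drawn from $\mathrm{Ber}(1/2+\gamma/8)$. A first response in $A$ stops it with probability $1/4$, with score $(1-\gamma)/2$. Otherwise it stays active. Then $\pr$ responds $1$ with probability $\beta$, which yields the score $1/2+\gamma/3$, and responds $2$ otherwise. Every response other than $1$ yields the score $1/2$.

The ratio of a whole conversation is $2(1-\beta)$, $2\beta$ or $2\beta/\beta$, so it is at most $2$. After any first response, the expected score under $\pi$ is $1/2+\gamma/8$, since $\frac34\cdot\frac13-\frac14\cdot\frac12=\frac18$. Hence $Q^\pi$ depends only on $\gamma$. Also $\E_{\pr}R=1/2+\gamma\beta/8$, so $p^*(\pi)=1/2+\gamma(1-\beta)/16$.

Up to a total variation error that vanishes as $N\to\infty$, the first responses are uniform and independent of their membership in $A$. For either sign, each of the scores $0$ and $1$ is then displayed with probability $5/16$, and the conversation stays active with probability $3/8$. The sign matters only if some active conversation responds $1$ at the second turn, which has probability at most $2n\beta=1/50$. For large $N$, any guess of $\gamma$ is thus wrong with probability at least $1/3$ for some $\gamma$ and $A$. An estimate with error below $1/20$ would reveal $\gamma$. \qed

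\section{Limitation}
The results are statistical, and we report no experiments. The algorithm enumerates the classes and solves a fixed-point problem at each step, so it is not computationally efficient. The classes are finite, the error of the value model is measured in the supremum norm, and the tolerance $\zeta$ must be supplied. We have not optimized the factor $H^5$. The lower bounds concern $\zeta=0$ and do not track the class sizes. They take a correct value model to mean $Q^\pi\in\F$, and do not apply under stronger conditions such as Bellman completeness.

\end{document}
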